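# Separate Closedness, Quasi-Variational Inequalities, and the Quantitative Schur Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a compact convex subset of a Banach space, and let $A(K)$ be its space of continuous affine functions. We ask for which $K$ the separate closedness condition used for variational inequalities implies joint closedness, and for which $K$ it suffices to solve quasi-variational inequalities. For operators with bounded values, we answer the first question by a condition on the caps of $K$. If $K$ is round, the condition says that $K$ is uniformly round and $A(K)$ has the 1-Schur property. For operators with weak\* compact convex values and continuous convex constraints, solvability forces the 3-Schur property, and on uniformly round sets it follows from the 1-Schur property. Both constants are best possible. In particular, the two questions have different answers.

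## I. INTRODUCTION

Throughout, $X$ is a real Banach space, $K\subset X$ is a compact convex set with more than one point, and $F:K\to2^{X^*}$ has nonempty values. We call $G:K\to 2^K$ *admissible* if it is lower semicontinuous and has a closed graph and nonempty convex values. The generalized quasi-variational inequality $GQVI(K,F,G)$ is the following problem:

> Find $x_0\in G(x_0)$ and $y_0\in F(x_0)$ such that $\langle y_0,x_0-u\rangle\le0$ for all $u\in G(x_0)$.

Put $\varphi(x,w)=\inf_{y\in F(x)}\langle y,x-w\rangle$. Two conditions can take the place of continuity of $F$:

**(S)** For each $w\in K$, the set $\{x\in K:\varphi(x,w)\le0\}$ is closed.

**(J)** The set $\{(x,w)\in K\times K:\varphi(x,w)\le0\}$ is closed.

For $F$ with weak\* compact convex values, Lunsford [14] showed that (S) gives a solution when $G\equiv K$, and that (J) gives a solution for every admissible $G$. Section IV of [14] asks when (S) implies (J); these are conditions (5) and (2) there. We treat this as a question about the set $K$, and we ask in addition whether the implication is really needed for existence.

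We say that $K$ has the *closedness property* if (S) implies (J) for every $F$ with bounded values. We say that $K$ has the *existence property* if $GQVI(K,F,G)$ is solvable whenever $F$ satisfies (S) and has weak\* compact convex values, and $G$ is admissible. By [14], the first property implies the second.

The closest earlier result is that of Castellani, Giuli, and Pappalardo [5, Theorem 3.3], from which it follows that polytopes have the existence property. It rests on an open graph lemma going back to Shafer [16] and Bergstrom, Parks, and Rader [3]. For general convex valued maps, open graph results of this kind fail on a disc [5] and in Hilbert space [2]; see also [9]. Other authors [7, 8, 12] replace (S) by a closedness condition for fixed directions $z\in K-K$. In infinite dimensions that approach usually requires $G(x)$ to have interior points in the affine hull of $K$, which is impossible when $K$ is compact. We know of no earlier example of an infinite dimensional $K$ with either property.

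The answers involve the $c$-Schur property of Kalenda and Spurný [11]. In Section III we characterize the closedness property, and we show that for uniformly round sets (defined below)

$$A(K)\text{ is 1-Schur}\iff\text{closedness}\implies\text{existence}\implies A(K)\text{ is 3-Schur}.$$

Section IV contains a lemma on continua of measures. In Section V we use it to decide both properties for a family of infinite dimensional sets. This shows that neither of the last two implications can be reversed and that neither constant can be improved.

## II. PRELIMINARIES

We give $A(K)$ the supremum norm and write $\operatorname{osc}a=\max_Ka-\min_Ka$. The functions $\langle y,\cdot\rangle+c$, with $y\in X^*$ and $c\in\mathbb R$, form a dense subspace $A_0(K)$. The unit ball of $A(K)^*$ is the convex hull of the point evaluations and their negatives [1]. A *cap* is a set $\{w\in K:a(w)\ge0\}$ with $a\in A_0(K)$. A *continuum* is a nonempty compact connected set.

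Let $P(x)=\{w\in K:\varphi(x,w)>0\}$. If $F(x)$ is bounded, then $P(x)$ is convex and open in $K$. It omits $x$, and it contains $(x+w)/2$ whenever it contains $w$. Condition (S) says that each $w\in P(x)$ belongs to $P(x')$ for all $x'$ near $x$.

The first lemma below follows from Kneser's minimax theorem [13]. The second is the continuation theorem of Leray–Schauder and Browder [4].

**Lemma 2.1.** *If $F(x)$ is weak\* compact and convex, $G(x)$ is convex, $x\in G(x)$, and $G(x)\cap P(x)=\emptyset$, then $x$ solves $GQVI(K,F,G)$.*

**Lemma 2.2.** *If $g:K\times[\tau,1]\to K$ is continuous, then $\{(x,t):g(x,t)=x\}$ contains a continuum which meets both $K\times\{\tau\}$ and $K\times\{1\}$.*

We call $K$ *round* if for any distinct $u,v\in K$ there is a $\delta>0$ such that
$$\tfrac12(u+v)+\delta(K-K)\subset K.$$
It is *uniformly round* if for each $\varepsilon>0$ one $\delta$ serves for all pairs with $\|u-v\|\ge\varepsilon$. In finite dimensions both notions reduce to strict convexity.

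A Banach space is *$c$-Schur* if every bounded sequence satisfies $\limsup\|a_n\|\le c\sup_{\|\xi\|\le1}\limsup|\xi(a_n)|$. This form is equivalent to the definition in [11] by [10, Proposition 5.1]. For $A(K)$ it reads
$$\limsup_n\|a_n\|\le c\,\sup_{w\in K}\limsup_n|a_n(w)|.$$
By adding constants and changing signs, we see that $A(K)$ is 1-Schur if and only if every bounded sequence satisfies
$$\limsup_n\max_Ka_n\le\sup_{w\in K}\limsup_na_n(w).\tag{1}$$

We need a local form of (1). A bounded sequence $(a_n)$ in $A(K)$ *concentrates* if there are points $v_n\to v$ in $K$ and a neighborhood $U$ of $v$ in $K$ such that
$$\liminf_na_n(v_n)>\sup_{w\in U}\limsup_na_n(w).$$
This property passes to subsequences.

**Lemma 2.3.** *The space $A(K)$ is 1-Schur if and only if no bounded sequence concentrates.*

*Proof.* If (1) fails, a subsequence concentrates with $U=K$.

Conversely, assume (1). Let $(a_n)$ be bounded, $v_n\to v$, and $\alpha=\liminf a_n(v_n)$. Take a sequence $(b_j)$ all of whose tails are dense in $A(K)$. Applying (1) repeatedly, we find points $w_j\in K$ and nested subsequences such that, along the $j$th one,
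$$\liminf_n(a_n+b_j)(w_j)>\alpha+b_j(v)-1/j.$$
Let $h$ be the pointwise lower limit of the diagonal subsequence. Then $h$ is bounded and concave, and $\sup_K(h+b)\ge\alpha+b(v)$ for every $b\in A(K)$.

Suppose $\sup_Uh<\alpha$ for some neighborhood $U$ of $v$. Then $(v,\alpha)$ lies outside the closed hypograph of $h$. Separation gives $b\in A(K)$ with $h+b\le0$ and $\alpha+b(v)>0$, a contradiction. Hence $(a_n)$ does not concentrate. ∎

**Lemma 2.4.** *Let $K$ be uniformly round, and let $(a_n)$ be bounded in $A(K)$ with $\liminf\operatorname{osc}a_n>0$. Let $x_n,w_n\in K$ converge to distinct points, and write $m_n=(x_n+w_n)/2\to m$. Suppose that $\liminf a_n(m_n)\ge0$ and that $\limsup a_n\le0$ pointwise on a neighborhood $U$ of $m$. Then a subsequence of $(a_n)$ concentrates.*

*Proof.* Choose $\delta>0$ so small that $m_n+\delta(K-K)\subset K$ for large $n$ and $K\cap(m+\delta(K-K))\subset\operatorname{int}_KU$. Let $a_n$ attain its maximum at $p_n$ and its minimum at $q_n$, and put $v_n=m_n+\delta(p_n-q_n)$. Then $a_n(v_n)=a_n(m_n)+\delta\operatorname{osc}a_n$, and a subsequence of $(v_n)$ converges to a point of $\operatorname{int}_KU$. ∎

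## III. MAIN RESULTS

We begin with a criterion which applies to every compact convex set.

**Theorem 3.1.** *The following are equivalent:*

(a) *$K$ has the closedness property.*

(b) *Condition* (S) *implies* (J) *for every single valued $F$.*

(c) *If $C_n$ are caps and $x_n,w_n\in C_n$ converge to distinct points $x,w$, then every neighborhood of $(x+w)/2$ contains a point which lies in infinitely many $C_n$.*

*Proof.* Clearly (a) implies (b).

(c) ⇒ (a). Let $F$ have bounded values and satisfy (S). Suppose that $(x_n,w_n)\to(x,w)$ and $\varphi(x_n,w_n)\le0<\varphi(x,w)$. Choose $y_n$ in the weak\* closure of $F(x_n)$ with $\langle y_n,x_n-w_n\rangle\le0$. The cap $C_n=\{u\in K:\langle y_n,u-x_n\rangle\ge0\}$ contains $x_n$ and $w_n$ and misses $P(x_n)$. By (S), no point of $P(x)$ lies in infinitely many $C_n$. Since $x\ne w$ and $P(x)$ is a neighborhood of $(x+w)/2$, this contradicts (c).

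(b) ⇒ (c). Suppose (c) fails for $C_n=\{a_n\ge0\}$, and write $m_n=(x_n+w_n)/2\to m$. Run through a countable base of $K$. Whenever a basic set contains a point lying in infinitely many of the remaining caps, keep only the caps containing that point. Pass to the diagonal subsequence, and let $\Lambda$ be the convex set of points lying in all but finitely many $C_n$. Every point lying in infinitely many $C_n$ now belongs to $\overline\Lambda$, and $m\notin\overline\Lambda$.

We claim that, after changing $x_n\to x$ and $w_n\to w$ if necessary, there are $f,y_n\in X^*$ such that

(A) $f(w)<f(x)$ and $\langle y_n,x_n-w_n\rangle\le0$;

(B) if $u\in K$ and $f(u)<f(x)$, then $\langle y_n,x_n-u\rangle>0$ for large $n$.

**Case 1.** $\Lambda=\emptyset$. Passing to a subsequence and interchanging $x_n$ and $w_n$ if necessary, we may assume $a_n(x_n)\le a_n(w_n)$. Let $y_n$ be the linear part of $a_n$, and take any $f$ with $f(w)<f(x)$.

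**Case 2.** There is a point $o\in\Lambda$. Choose $f$ and $\ell$ with $f(m)<\ell<\inf_\Lambda f$. For large $n$ put
$$b_n(u)=a_n(u)-a_n(o)+\big(a_n(o)-a_n(m_n)\big)^+\frac{f(o)-f(u)}{f(o)-f(m_n)}.$$
Then $b_n(o)=0$ and $b_n(m_n)\ge0$. If $u\in K$ and $f(u)=\ell$, then $b_n(u)\le a_n(u)<0$ for large $n$. If $f(u)<\ell$, the segment $[o,u]$ crosses the level $\ell$, so again $b_n(u)<0$ for large $n$. Take $w_n=m_n$ and $x_n=(1-s)m_n+so$, with $s>0$ so small that $f(x)<\ell$. The linear parts $y_n$ of the $b_n$ satisfy (A) and (B). This proves the claim.

Moving $x_n$ toward $w_n$ preserves (A) and (B). We may therefore assume, after passing to a subsequence, that the $x_n$ are distinct and differ from $x$. Choose disjoint closed balls $B_n$ about $x_n$ which omit $x$ and have radii $r_n\to0$ with $r_n\|y_n\|\le1/n$. For $\xi\in K\cap B_n$ put
$$\theta=1-\|\xi-x_n\|/r_n,\qquad F(\xi)=(1-\theta)f+\theta y_n,$$
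and let $F=f$ elsewhere. Then $F$ is continuous except at $x$, and for $\xi\in K\cap B_n$,
$$\langle F(\xi),\xi-u\rangle\ge(1-\theta)\big(f(\xi-u)-1/n\big)+\theta\langle y_n,x_n-u\rangle.$$
By (B), this is positive for large $n$ whenever $u\in P(x)$. Thus (S) holds. By (A), condition (J) fails. ∎

For round sets the criterion splits into a geometric part and a Banach space part.

**Theorem 3.2.** *If $K$ has the closedness property, then $A(K)$ is 1-Schur. A round set $K$ has the closedness property if and only if it is uniformly round and $A(K)$ is 1-Schur.*

*Proof.* Suppose (1) fails. After approximating, normalizing, and passing to a subsequence, we have a bounded sequence $a_n\in A_0(K)$ and points $u_n\to u$ with $a_n(u_n)\ge1$ and $\limsup a_n\le-1$ pointwise. Fix distinct $p,q\in K$. For a small $\eta>0$, the cap $\{a_n\ge0\}$ contains both $(1-\eta)u_n+\eta p$ and $(1-\eta)u_n+\eta q$. No point lies in infinitely many of these caps, so (c) fails.

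Next suppose that $K$ is round and satisfies (c), but is not uniformly round. Then there are $x_n,w_n\in K$ converging to distinct points whose midpoints satisfy $m_n+\frac1n(K-K)\not\subset K$. Separation gives $a_n\in A_0(K)$ with
$$\operatorname{osc}a_n=1,\qquad a_n(m_n)=0,\qquad\max_Ka_n<1/n.$$
The caps $\{a_n\ge-1/n\}$ contain $x_n$ and $w_n$. By (c), we may pass to a subsequence for which they all contain a point $p$. One of the pairs $(x_n,w_n)$ and $(x_n,m_n)$ has a limiting midpoint different from $p$. So by (c), infinitely many of these caps also contain a point $q\ne p$. Let $\delta$ be given by roundness for $p$ and $q$. Then $\max_Ka_n\ge\delta-1/n$ for infinitely many $n$, a contradiction.

Finally, let $K$ be uniformly round, and suppose (c) fails for the caps $\{a_n\ge0\}$. Then $a_n$ is nonconstant for large $n$. Lemma 2.4 applies to $(a_n-a_n(m_n))/\operatorname{osc}a_n$, and by Lemma 2.3 the space $A(K)$ is not 1-Schur. ∎

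The 1-Schur property alone is not sufficient, since the generators of a circular cylinder in $\mathbb R^3$ violate (c).

We turn to existence. A sequence of caps was enough to destroy closedness. To destroy existence we use a path of caps.

**Lemma 3.3.** *Let $(a_n)$ be bounded in $A(K)$, let $(u_n)$ converge in $K$, and let $\beta\in\mathbb R$. Suppose the following hold:*

(i) *$\limsup a_n(w)\le\beta$ for every $w\in K$.*

(ii) *$\displaystyle\inf_{n,\ 0\le s\le1}\big((1-s)a_n+sa_{n+1}\big)\big((1-s)u_n+su_{n+1}\big)>\beta$.*

(iii) *$a_n(p)-a_n(q)\to0$ for some distinct $p,q\in K$.*

*Then $GQVI(K,F,G)$ has no solution for some admissible $G$ and some single valued $F$. Moreover, $F$ is continuous except at one point, and $x\mapsto\langle F(x),x-w\rangle$ is lower semicontinuous for every $w\in K$. In particular, $F$ satisfies* (S).

*Proof.* By approximation we may assume $a_n\in A_0(K)$. Let $y(t)$ and $u(t)$, $0<t\le1$, be the piecewise affine paths whose values at $t=1/n$ are the linear part of $a_n$ and $u_n$. Set $u(0)=\lim u_n$. For a small $\eta>0$ put
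$$\gamma(t)=(1-\eta)u(t)+\tfrac\eta2(p+q),\qquad e=\tfrac\eta2(p-q).$$
Then $\gamma(t)\pm e\in K$. As $t\to0$ we have $\langle y(t),e\rangle\to0$ and $\liminf\langle y(t),\gamma(t)-w\rangle>0$ for every $w\in K$. Choose $f\in X^*$ with $f(e)=1$, and put $z(t)=\big(y(t)-\langle y(t),e\rangle f\big)/t$. Then
$$\langle z(t),e\rangle=0,\qquad\lim_{t\to0}\langle z(t),\gamma(t)-w\rangle=+\infty\quad(w\in K).\tag{2}$$

Translate so that $\gamma(0)=0$. Restricting to a shorter interval and reparametrizing, we may assume $|f(\gamma(t))|\le\frac12$. Replace $\gamma,e,f$ by $\gamma-f(\gamma)e$, $e/2$, $2f$. We still have (2), $f(e)=1$, and $\gamma(t)\pm e\in K$, and now $f(\gamma(t))=0$. Extend $\gamma$ by constants to $\mathbb R$, and extend $z$ by a constant to $(0,\infty)$.

For $x\in K$ write $t=f(x)$ and $h(x)=x-te-\gamma(t)$. Define
$$G(x)=\gamma(t)+[-e,e],\qquad F(x)=\begin{cases}-f,&t\le0,\\-f+\theta(x)\big(2f+z(t)\big),&t>0,\end{cases}$$
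where $\theta(x)=\big(1-(1/t+\|z(t)\|)\|h(x)\|\big)^+$. Clearly $G$ is admissible.

If $\theta(x)>0$, then $\|h(x)\|<t$ and $|\langle z(t),h(x)\rangle|\le1$. The first inequality shows that $F$ is continuous except at $0$. The second, together with (2), shows that $\langle2f+z(t),x-w\rangle\to+\infty$ as $x\to0$ with $\theta(x)>0$. Hence $\langle F(x),x-w\rangle\ge-f(x-w)$ near $0$, with equality at $0$. This proves the lower semicontinuity.

A fixed point of $G$ has the form $x=\gamma(t)+te$ with $|t|\le1$. If $t\le0$, the point $u=\gamma(t)+e$ gives $\langle F(x),x-u\rangle=1-t>0$. If $t>0$, then $F(x)=f+z(t)$, and $u=\gamma(t)-e$ gives $\langle F(x),x-u\rangle=1+t>0$. So there is no solution. ∎

**Theorem 3.4.** *If $K$ has the existence property, then $A(K)$ is 3-Schur.*

*Proof.* Suppose not. Then $K$ is infinite dimensional, and there are $\varepsilon>0$, a bounded sequence $(a_n)$, and points $u_n\to u$ such that
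$$a_n(u_n)\ge3(1+\varepsilon),\qquad\limsup_n|a_n(w)|\le1\quad(w\in K).$$
Pass to a subsequence which converges on a triangle in $K$. Its affine limit takes equal values at two distinct points, so (iii) of Lemma 3.3 holds.

We may assume $a_n(u)>-1-\varepsilon$ for all $n$. By choosing a further subsequence inductively, we obtain $a_n(u_{n+1})\ge-1-\varepsilon$ and $a_{n+1}(u_n)\ge-1-\varepsilon$. The expression in (ii) is then at least
$$(1+\varepsilon)\big(3-8s(1-s)\big)\ge1+\varepsilon.$$
Thus Lemma 3.3 applies with $\beta=1$. ∎

For example, the unit ball of an infinite dimensional reflexive space, compactly embedded in $X$, never has the existence property.

The next theorem goes in the opposite direction. It extracts a connected family of concentrating functions from any unsolvable problem.

**Theorem 3.5.** *Let $K$ be uniformly round and fail the existence property. Then there are a relatively closed set $\Sigma\subset K\times(0,1]$ and a bounded continuous map $(x,t)\mapsto a_{x,t}$ from $\Sigma$ into $A(K)$ such that:*

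(i) *For each $\tau\in(0,1)$, some continuum in $\Sigma$ meets both $K\times\{\tau\}$ and $K\times\{1\}$.*

(ii) *If $(x_n,t_n)\in\Sigma$ and $t_n\to0$, then $(a_{x_n,t_n})$ has a concentrating subsequence.*

*Proof.* Let $F,G$ give an unsolvable problem. Choose $y_x\in F(x)$ and put $b_x=\langle y_x,\cdot-x\rangle/\operatorname{osc}y_x$, with $b_x=0$ if $y_x$ is constant on $K$. Then $\|b_x\|\le1$, $b_x(x)=0$, and $b_x<0$ on $P(x)$.

The open sets
$$\{(x,t):\|x-x'\|<t,\ |b_{x'}(x)|<t\},\qquad x'\in K,$$
cover $K\times(0,1]$. A partition of unity gives a continuous map $(x,t)\mapsto a_{x,t}$, where $a_{x,t}$ is a convex combination of functions $b_{x'}$ with $\|x'-x\|<t$, and $|a_{x,t}(x)|<t$.

The function $M(x,t)=\min_{G(x)}a_{x,t}$ is continuous, because $G$ is continuous and compact valued. Hence the sets
$$\{(x,t):d(w,G(x))<t,\ a_{x,t}(w)<M(x,t)+t\},\qquad w\in K,$$
also form an open cover. Both inequalities are convex in $w$, so a second partition of unity gives a continuous $g:K\times(0,1]\to K$ such that $w=g(x,t)$ satisfies them. Let $\Sigma=\{(x,t):g(x,t)=x\}$. Lemma 2.2 gives (i). On $\Sigma$ we have $d(x,G(x))<t$ and $M(x,t)>-2t$.

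To prove (ii), write $a_n=a_{x_n,t_n}$ and assume $x_n\to x_0$. Then $x_0\in G(x_0)$, so by Lemma 2.1 there is a $w_0\in G(x_0)\cap P(x_0)$. Choose $w_n\in G(x_n)$ with $w_n\to w_0$. We have $a_n((x_n+w_n)/2)>-2t_n$. By (S), $\limsup a_n\le0$ on $P(x_0)$, which is a neighborhood of $(x_0+w_0)/2$. In view of Lemma 2.4, it remains to bound $\operatorname{osc}a_n$ from below.

By (S), the closed sets
$$\{w\in K:b_{x'}(w)\le0\text{ whenever }\|x'-x_0\|<1/N\},\qquad N\in\mathbb N,$$
cover $P(x_0)$. By Baire's theorem, one of them contains a nonempty, relatively open, convex set $W\subset P(x_0)$. Roundness gives $\bar w\in W$ and $\delta>0$ with $\bar w+\delta(K-K)\subset W$. For $x'$ near $x_0$ we have $b_{x'}(\bar w)<0$, so $\operatorname{osc}b_{x'}=1$, and therefore $b_{x'}(\bar w)\le-\delta$. Hence $a_n(\bar w)\le-\delta$ for large $n$, while $a_n(x_n)\to0$. ∎

Together with Lemma 2.3, this shows directly that a uniformly round $K$ has the existence property when $A(K)$ is 1-Schur. To go further we must allow concentrating sequences and show that they cannot be connected as in Theorem 3.5.

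## IV. A LEMMA ON CONTINUA OF MEASURES

Let $\Omega=\mathbb N\cup\{\infty\}$ be the one point compactification of $\mathbb N$. We give the finite positive measures on $\Omega$ the weak\* topology, in which bounded closed sets are compact and metrizable. For $p\in\mathbb N$ write $\mu_{>p}=\mu(\{k\in\Omega:k>p\})$. Both $\mu(p)$ and $\mu_{>p}$ are continuous in $\mu$, and $\mu(\infty)=\inf_p\mu_{>p}$ is upper semicontinuous.

We call $p\in\mathbb N$ a *peak* of $\mu$ if $\mu(p)\ge\mu_{>p}$, and a *strict peak* if the inequality is strict. Let $B_L$ be the closed set of measures with no strict peak beyond $L$.

We use three standard facts (see [15] for the first two):

- The subcontinua of a compact metric space form a compact set in the Hausdorff metric.
- Each component of a nonempty proper closed subset of a continuum meets the boundary of that subset.
- A real upper semicontinuous function on a compact metric space has a point of continuity.

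The nested construction below is modeled on the proof of Sierpiński's theorem on continua [17]. Its inductive step was suggested by the bound on the reach of the East model in [6].

**Lemma 4.1.** *Let $S$ be a bounded set of measures with the following property: whenever $\mu_n\in S$ converge to a measure $\mu$, there are a subsequence and $k_n\to\infty$ in $\Omega$ with*
$$\liminf_n\mu_n(k_n)>\tfrac12\mu(\infty).\tag{3}$$
*Then for each $L$ there is an $L'$ such that no continuum in $\overline S$ which meets $B_L$ contains a measure with a peak beyond $L'$.*

*Proof.* The left side of (3) is at most $\mu(\infty)$. Hence every $\mu\in\overline S$ has $\mu(\infty)>0$, and so it has only finitely many peaks. Let $\pi_L(\mu)$ be the first peak beyond $L$, or $\infty$ if there is none. Call $k\in\Omega$ *dominant beyond $N$* for $\mu$ if $k>N$ and $\mu(k)>\frac12\mu_{>N}$. A finite dominant index is a strict peak.

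**Step 1.** *Given $\mu\in\overline S$ and $L$, there is an $N\ge L$ such that every measure in $\overline S$ near $\mu$ has a dominant index beyond $N$.*

Suppose not. The measures whose atoms beyond $N$ are all smaller than a given positive number form an open set. So for each $N\ge L$ we can choose $\mu_N\in S$, within distance $1/N$ of $\mu$, such that
$$\mu_N(k)<\tfrac12\mu_{>N}+1/N\quad(k>N),\qquad\mu_N(k)<\mu(k)+1/N\quad(k\le N).$$
This sequence violates (3).

**Step 2.** *Let continua $D_n\subset\overline S$ converge to $D$, and suppose no member of $D$ has a peak beyond $L$. Then for large $n$ the function $\pi_L$ is constant on $D_n$. If its value is finite, it is a strict peak of every member of $D_n$.*

Cover $\overline S$ by finitely many neighborhoods from Step 1, and let $N'$ be the largest of the corresponding numbers $N$. For large $n$, no member of $D_n$ has a peak in $(L,N']$. The dominant index $k$ of a measure $\mu\in D_n$ therefore exceeds $N'$, and it is dominant beyond $N'$. If $N'<p<k$, then $\mu(p)<\mu(k)\le\mu_{>p}$. Hence $k=\pi_L(\mu)$.

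For finite $p>N'$, the subset of $D_n$ on which $\pi_L=p$ is described both by $\mu(p)>\frac12\mu_{>N'}$ and by $\mu(p)\ge\frac12\mu_{>N'}$. It is thus open and closed in $D_n$, and the assertion follows.

Call a continuum *wild* if its members have arbitrarily large peaks. Let $\mathcal W_L$ be the family of wild continua in $\overline S$ which meet $B_L$. Step 2 has the following consequence:

(∗) *If $D_n\to D$, where each continuum $D_n\subset\overline S$ meets $B_L$ and contains a measure with a peak $p_n\to\infty$, then $D\in\mathcal W_L$.*

Indeed, $D$ meets $B_L$. If $D$ had no peaks beyond some $L_1\ge L$, then for large $n$ all members of $D_n$ would share a strict peak beyond $L_1$. This is impossible because $D_n$ meets $B_L$.

If the lemma fails for $L$, then $\mathcal W_L\ne\emptyset$ by (∗). Also by (∗), the family $\mathcal W_L$ is closed under intersections of decreasing sequences, and hence of chains. So each of its members contains a minimal member.

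**Step 3.** *If $C$ is minimal in $\mathcal W_L$, then $\pi_L$ is finite and bounded on $C$.*

First suppose that $\pi_L(\mu_n)=q_n\to\infty$, with $q_n$ finite and $\mu_n\in C$. Let $D_n$ be the component of $\mu_n$ in $\{\mu\in C:q_n\text{ is a peak of }\mu\}$. For large $n$ this is a proper closed subset of $C$. Hence $D_n$ contains a boundary point of it, at which the peak $q_n$ is not strict.

Pass to a subsequence with $D_n\to D$. Every cluster point of $(\mu_n)$ lies in $B_L$. If $D$ had no peaks beyond some $L_1\ge L$, then by Step 2 the index $q_n=\pi_{L_1}(\mu_n)$ would be a strict peak throughout $D_n$ for large $n$. Thus $D\in\mathcal W_L$, and $D=C$ by minimality.

It follows that each $\mu\in C$ is a limit of measures $\mu_n'\in C$ having the peak $q_n$. Consequently
$$\mu(\infty)\ge\limsup_n\big(\mu_n'(q_n)+\mu_n'(\infty)\big)\ge2\limsup_n\mu_n'(\infty).$$
This is impossible at a point of continuity of the positive function $\mu\mapsto\mu(\infty)$ on $C$.

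So the finite values of $\pi_L$ on $C$ are bounded by some $L_1>L$. The set $E=\{\mu\in C:\pi_L(\mu)\le L_1\}$ is closed, and $C\setminus E\subset B_L$. Hence the boundary of $E$ in $C$ lies in $B_L$.

Suppose $E\ne C$. Take members of $C$ with peaks $p_n\to\infty$. For large $n$ they lie in $E$, and their components in $E$ meet $B_L$. By (∗), the set $E$ contains a member of $\mathcal W_L$, contrary to minimality. Thus $E=C$.

**Step 4.** The continuum $C$ of Step 3 also belongs to $\mathcal W_{L_1}$, so we may repeat the argument inside it. We obtain continua $C_1\supset C_2\supset\cdots$ and integers $L=L_0<L_1<\cdots$ such that every member of $C_j$ has a peak in $(L_{j-1},L_j]$. A measure in $\bigcap_jC_j$ has infinitely many peaks, which is a contradiction. ∎

## V. COMPARISON OF THE TWO PROPERTIES

Let $X$ be the Hilbert space of real sequences with $\|x\|^2=\sum_{i\ge1}2^{-i}x(i)^2<\infty$. Let $\mathbf1$ denote the constant sequence and $e_i$ the coordinate vectors. Fix $\lambda_1\ge\lambda_2\ge\lambda_3\ge0$ with sum $1$, and put
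$$\nu(x)=\sup\{\lambda_1x(i)+\lambda_2x(j)+\lambda_3x(k):i,j,k\text{ distinct}\},\qquad\rho(x)=1-\|x\|^2,$$
$$K_\lambda=\{x\in X:\ x(i)\ge\|x\|^2\text{ for all }i,\ \ \nu(x)\le\rho(x)\}.$$

This set is closed and convex, and $[\frac14,\frac12]^{\mathbb N}\subset K_\lambda\subset[0,3]^{\mathbb N}$. Hence it is compact and infinite dimensional. Each constraint has the form $\|x\|^2+\sum_iy(i)x(i)\le\text{const}$ with $\|y\|_1=1$. At the midpoint of $u,v\in K_\lambda$, every constraint has slack at least $\|u-v\|^2/4$. Since $K_\lambda-K_\lambda$ is bounded in $\ell_\infty$, the set $K_\lambda$ is uniformly round.

The two inclusions, with the density of $A_0(K_\lambda)$, show that $A(K_\lambda)$ consists of the functions $c+\sum_iy(i)x(i)$ with $y\in\ell_1$. Its norm is equivalent to $|c|+\|y\|_1$. By the usual gliding hump argument, every bounded sequence in $A(K_\lambda)$ has a subsequence of the form
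$$a_n=a+z_n+o(1),\qquad\|z_n^+\|_1\to\alpha,\qquad\|z_n^-\|_1\to\beta,\tag{4}$$
where $a\in A(K_\lambda)$ and the $z_n\in\ell_1$ are supported on successive disjoint finite intervals $I_n$.

**Lemma 5.1.** *Let $\lambda_3=0$, and suppose a sequence of the form* (4) *concentrates. Then $\lambda_2>0$ and $\liminf\|z_n^+\|_\infty>\alpha/2$.*

*Proof.* Let $v_n\to v$ and $U$ be as in the definition of concentration. Suppose that $\ell\ge\|v\|^2$ and $\nu(v\vee\ell\mathbf1)\le\rho(v)$. We first show that
$$\liminf_n\langle z_n^+,v_n\rangle>\alpha\ell.\tag{5}$$

Define $w^N$ by changing $v$ on the intervals $I_n$, $n\ge N$, to $\ell$ where $z_n>0$ and to $\|v\|^2$ elsewhere. Then $w^N\to v$ in $X$, $w^N\ge\|v\|^2\mathbf1$, and $\nu(w^N)\le\rho(v)$. The point $\frac13\mathbf1$ satisfies all the constraints with a uniform slack. So for small $\eta>0$ and then large $N$, the point $w=(1-\eta)w^N+\frac\eta3\mathbf1$ belongs to $K_\lambda$ and to $U$. Moreover,
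$$a_n(w)\to a(w)+(1-\eta)(\alpha\ell-\beta\|v\|^2)+\tfrac\eta3(\alpha-\beta).$$
Letting $N\to\infty$ and $\eta\to0$, we obtain $\sup_U\limsup a_n\ge a(v)+\alpha\ell-\beta\|v\|^2$. On the other hand,
$$a_n(v_n)\le a(v)+\langle z_n^+,v_n\rangle-\beta\|v\|^2+o(1).$$
Concentration now gives (5).

**Case 1.** $v(i)>\rho(v)$ for some $i$. Then $\lambda_2>0$. Put $\ell=(\rho(v)-\lambda_1v(i))/\lambda_2$. All other coordinates of $v$ are at most $\ell$, and $\ell<v(i)$, so $\ell$ is permitted in (5). But the coordinates of $v_n$ other than the $i$th are at most $(\rho(v_n)-\lambda_1v_n(i))/\lambda_2$, which tends to $\ell$. This contradicts (5).

**Case 2.** $v\le\rho(v)\mathbf1$. Take $\ell=\rho(v)$. If $\lambda_2=0$, then $v_n\le\rho(v_n)\mathbf1$, which contradicts (5). In general, adding two constraints gives $v_n(i)+v_n(j)\le2\rho(v_n)$ for $i\ne j$. Thus if one coordinate exceeds $\rho(v_n)$ by $\xi>0$, then $\xi\le1$ and all the others are at most $\rho(v_n)-\xi$. Therefore
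$$\langle z_n^+,v_n\rangle\le\rho(v_n)\|z_n^+\|_1+\big(2\|z_n^+\|_\infty-\|z_n^+\|_1\big)^+.$$
The conclusion follows from (5). ∎

**Theorem 5.2.** *The uniformly round sets $K_\lambda$ satisfy the following:*

(i) *$A(K_\lambda)$ is $c$-Schur if and only if $c\ge2/\lambda_1-1$.*

(ii) *$K_\lambda$ has the closedness property if and only if $\lambda_2=0$.*

(iii) *$K_\lambda$ has the existence property if and only if $\lambda_3=0$.*

*Proof.* (i) Let $K'=K_{(1,0,0)}$. By Lemmas 5.1 and 2.3, $A(K')$ is 1-Schur. We have $0\in K'$ and $\lambda_1K_\lambda\subset K'\subset K_\lambda$. The identity
$$a(x)=\lambda_1^{-1}a(\lambda_1x)-(\lambda_1^{-1}-1)a(0)$$
gives $\|a\|_{A(K_\lambda)}\le(2/\lambda_1-1)\|a\|_{A(K')}$. Hence $A(K_\lambda)$ is $(2/\lambda_1-1)$-Schur.

Conversely, every $x\in K_\lambda$ is nonnegative and has $\limsup_nx(n)\le\nu(x)\le1$. So $a_n(x)=2x(n)-1$ satisfies $\limsup|a_n(x)|\le1$. If $0<H<1/\lambda_1$ and $\varepsilon>0$ is small, then $\varepsilon\mathbf1+He_n\in K_\lambda$ for large $n$. Thus $\limsup\|a_n\|\ge2/\lambda_1-1$.

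(ii) This follows from (i) and Theorem 3.2.

(iii) Suppose $\lambda_3>0$. Choose $H>1$ with $H(\lambda_1+\lambda_2)<1$, and then a small $\varepsilon>0$. For large $n$, the points $s_n=\varepsilon\mathbf1+H(e_n+e_{n+1})$ lie in $K_\lambda$, and they converge. For these $n$ set
$$a_{2n}(x)=x(n),\qquad a_{2n+1}(x)=x(n+1),\qquad u_{2n}=u_{2n+1}=s_n.$$
The expression in (ii) of Lemma 3.3 is identically $H+\varepsilon$. The lemma applies with $\beta=1$, taking for $p,q$ two points of $[\frac14,\frac12]^{\mathbb N}$ which differ only in the first coordinate. So the existence property fails.

Now let $\lambda_3=0$, and suppose the existence property fails. Take $\Sigma$ and $a_{x,t}$ from Theorem 3.5, and let $y_{x,t}\in\ell_1$ be the coefficient sequence of $a_{x,t}$. Define measures on $\Omega$ by
$$\mu_{x,t}=\sum_iy_{x,t}(i)^+\,\delta_i+t\,\delta_\infty,\qquad(x,t)\in\Sigma.$$
They depend continuously on $(x,t)$ and form a bounded set $S$.

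We verify (3). Let $\mu_n=\mu_{x_n,t_n}\to\mu$. We may assume that $(x_n,t_n)\to(x,t)$. If $t>0$, then $\mu=\mu_{x,t}$, and we take $k_n=\infty$. If $t=0$, a subsequence of $(a_{x_n,t_n})$ concentrates and has the form (4). Its coefficient sequences satisfy $y_n^+=y^++z_n^++o(1)$ in $\ell_1$, where $y$ is the coefficient sequence of $a$. Hence $\mu(\infty)=\alpha$. By Lemma 5.1, (3) holds with $k_n\in I_n$ an index at which $z_n^+$ is largest.

In the second case, $k_n$ is a peak of $\mu_n$ for large $n$, because
$$\limsup_n(\mu_n)_{>k_n}\le\mu(\infty)-\liminf_n\mu_n(k_n)<\liminf_n\mu_n(k_n).$$
Thus every sequence in $\Sigma$ with $t_n\to0$ produces arbitrarily large peaks.

On the other hand, the sequences $y_{x,1}$ form a compact subset of $\ell_1$, and $\mu_{x,1}(\infty)=1$. So all the measures $\mu_{x,1}$ lie in a single $B_L$. By Theorem 3.5(i), the set $S$ therefore contains continua which meet $B_L$ and contain measures with arbitrarily large peaks. This contradicts Lemma 4.1. ∎

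**Corollary 5.3.** *Among uniformly round compact convex sets $K$ with $A(K)$ isomorphic to $\ell_1$, the following hold:*

(i) *The existence property does not imply the closedness property, nor does it imply that $A(K)$ is $c$-Schur for any $c<3$.*

(ii) *For no $c>1$ does the $c$-Schur property of $A(K)$ imply the existence property.*

*Proof.* For (i), take $\lambda=(\frac12,\frac12,0)$. For (ii), take $\lambda=(1-2\varepsilon,\varepsilon,\varepsilon)$ with $\varepsilon>0$ small. ∎

The sets with $\lambda=(\frac23,\frac13,0)$ and $\lambda=(\frac23,\frac16,\frac16)$ both have least Schur constant $2$, yet only the first has the existence property. So that property is determined neither by the isomorphism class of $A(K)$ nor by its Schur constant. We have not found an intrinsic characterization of it for all compact convex sets, comparable to Theorem 3.1, and we leave this as an open question.
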